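# The pseudo-dimension of the ridge function manifold, uniformly in the number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal R_{n,s}$ be the set of sums of $n$ ridge polynomials of degree at most $s$ on $\mathbb R^d$. Maiorov estimated its pseudo-dimension up to a logarithmic factor and up to constants depending on $d$. We prove that, for all $n,s,d$, its pseudo-dimension and its Vapnik–Chervonenkis dimension are within absolute constant factors of $\min\{N,\ \alpha+nd\log(s+1)\}$. Here $N=\binom{s+d}{d}$, and $\alpha$ is the dimension of the linear space obtained by fixing $n$ generic directions. The main part is the lower bound, which shows that the logarithm is needed until the dimension of the whole polynomial space is reached. For $4\le s\le d$ and $n\le N^{1-1/\log_2 s}$, both dimensions equal $nd(\log_2s+O(\log\log s))$. For fixed $\varepsilon\le1/2$ we also find the order of the $\varepsilon$-entropy of the unit ball of $\mathcal R_{n,s}$ in $L_2$ on the Euclidean ball.

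**Keywords** Ridge polynomials · Pseudo-dimension · VC dimension · ε-entropy · Lower bounds

**Mathematics Subject Classification** 41A46 · 41A30 · 41A63 · 68Q32

## 1 Introduction and main results

Let $n,s,d$ be natural numbers, and write $\mathcal P_s^d$ for the real polynomials in $d$ variables of degree at most $s$. We are concerned with the manifold

$$\mathcal R_{n,s}=\Big\{\sum_{i=1}^n\pi_i(a_i\cdot x):\ \pi_i\in\mathcal P_s^1,\ a_i\in\mathbb R^d\Big\}.$$

Its elements are the networks with one hidden layer of width $n$ and adjustable polynomial activations. Throughout, $\log$ is the binary logarithm and $\ln$ the natural one.

**Definition 1** A function class $R$ *shatters* points $\xi_1,\dots,\xi_m$ at levels $t_1,\dots,t_m$ if every subset of $\{1,\dots,m\}$ has the form $\{i:f(\xi_i)\ge t_i\}$ with $f\in R$. The largest such $m$ is the *pseudo-dimension* $\dim_pR$. If all levels must be zero, it is the *Vapnik–Chervonenkis dimension* $\dim_{VC}R$.

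In response to a question of Pinkus, Maiorov [11] studied the size of $\mathcal R_{n,s}$. For $n\le s^{d-1}$ he obtained

$$c_1(d)\,ns\le\dim_p\mathcal R_{n,s}\le c_2(d)\,ns\,l_{n,s},\qquad l_{n,s}=\log\frac{2es^{d-1}}n,\tag{1}$$

and gave similar estimates for the entropy. The lower bound in (1) comes from a linear subspace with fixed directions $a_i$. It therefore does not tell us how much is gained by letting the directions vary. We determine this gain for all values of the three parameters. Put

$$h_j=\binom{j+d-1}{j},\qquad N_k=\sum_{j=0}^kh_j=\binom{k+d}{k},\qquad N=N_s,$$

$$\alpha=\sum_{j=0}^s\min\{n,h_j\},\qquad \Phi=\min\{N,\ \alpha+nd\log(s+1)\}.\tag{2}$$

**Theorem 1.1** *There are absolute constants $c,C>0$ such that, for all $n,s,d\in\mathbb N$,*

$$c\,\Phi\le\dim_{VC}\mathcal R_{n,s}\le\dim_p\mathcal R_{n,s}\le C\,\Phi .$$

For fixed $d$ we have $\Phi\le C(d)ns$, so $l_{n,s}$ can be dropped from (1). In high dimension the logarithm is indispensable. Indeed, let $16\le s\le d$ and $n\le h_s$. Then $n\le4^{d-1}$, so $l_{n,s}$ has order $d\log s$, and the pseudo-dimension has order $\min\{N,\,n\,l_{n,s}\}$. In particular, about $N/(d\log s)$ ridge polynomials already shatter $cN$ points, although they have only $O(N/\log s)$ parameters.

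For $n$ below this saturation level we find the leading constant.

**Theorem 1.2** *Let $4\le s\le d$ and $n\le N^{1-1/\log s}$. Then, with an absolute constant $C$,*

$$nd(\log s-C\log\log s)\le\dim_{VC}\mathcal R_{n,s}\le\dim_p\mathcal R_{n,s}\le nd(\log s+C\log\log s).$$

Let $\mu$ be the normalized Lebesgue measure on the Euclidean unit ball of $\mathbb R^d$. Let $G_{n,s}$ consist of the functions in $\mathcal R_{n,s}$ of norm at most one in $L_2(\mu)$. Its entropy $H_\varepsilon(G_{n,s})$ is the logarithm of the least number of closed $\varepsilon$-balls of $L_2(\mu)$ that cover it.

**Theorem 1.3** *There are absolute constants $c,C>0$ such that, for all $n,s,d\in\mathbb N$ and $0<\varepsilon\le1/2$,*

$$c\,\Phi\le H_\varepsilon(G_{n,s})\le C\,\Phi\log\frac1\varepsilon .$$

This gives the exact order for fixed $\varepsilon$. The entropy in [11] is taken in $L_q$ on the cube, and we make no claim uniform in $d$ for those norms.

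Warren's theorem [18], applied as in [6], gives the upper bound $Cn(s+d)\log(s+1)$ for the pseudo-dimension. Dimension counts for polynomial networks (see [8]) cannot give a lower bound above the number of parameters. Larger lower bounds are known for suitably chosen networks [3, 10, 15]. The closest is that of Sakurai [15], which contains the logarithm of the degree. Storing several binary digits in one weight, as we do in Section 3, is an idea from this line of work. Packing estimates for sums of Hermite ridge functions appear in [9].

The difficulty here is that the width, degree and number of variables are all prescribed. As many as $N/(d\log s)$ summands must carry independent information inside a space of dimension $N$. Section 2 contains the upper bounds. Section 3 assigns a cluster of points to each summand and controls the interaction of the clusters in the operator norm. Section 4 reaches the saturation level by means of random sums. Section 5 combines these results.

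Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Estimating the pseudo-dimension by the number of cells

Let $\nu=\alpha+\beta$ and $z=(u,v)\in\mathbb R^\alpha\times\mathbb R^\beta$. The count of connected components in [11, Theorem 3.2] contains a factor $(\nu+1)^{\beta+2}$, which is too large when $d$ grows. We use the following version instead.

**Theorem 2.1** *Let $p_1,\dots,p_m$ be real polynomials of degree at most $1$ in $u$ and at most $s$ in $v$. The number of connected components of $\{z\in\mathbb R^\nu:p_1(z)\cdots p_m(z)\ne0\}$ is at most*

$$\binom{m+\nu}{\nu}\binom{\nu}{\beta}s^\beta.\tag{3}$$

*Proof* We count critical points with the help of auxiliary variables, a standard device (compare [2]). By the multihomogeneous Bézout theorem [13], the number (3) bounds the number of isolated solutions of any $m+\nu$ equations in $(y,u,v)\in\mathbb C^m\times\mathbb C^\alpha\times\mathbb C^\beta$ whose degrees in the three groups are at most $1,1,s$.

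Put $\Lambda(z)=\sum_i\ln|p_i(z)|-|z|^2/2$. By Sard's theorem, $\nabla\Lambda$ has a regular value $w$. On each component, $\Lambda(z)-w\cdot z$ tends to $-\infty$ at the boundary and at infinity. It therefore has a critical point there, and this point is nondegenerate. The point gives an isolated complex solution of

$$y_ip_i(z)=1\quad(1\le i\le m),\qquad\sum_iy_i\nabla p_i(z)=z+w .$$

These equations have the required degrees. □

**Corollary 2.2** *Let $\alpha$ be given by (2), and let $\beta=nd$. For $0<\theta<1/2$ and $0<\varepsilon\le1/2$,*

$$\log(2-2\theta)\,\dim_p\mathcal R_{n,s}\le\beta\log s+\nu\log(2/\theta),\tag{4}$$

$$H_\varepsilon(G_{n,s})\le\beta\log s+\nu+2\nu\log(4/\varepsilon).\tag{5}$$

*Proof* Let $v=(a_1,\dots,a_n)$. If $h_j\le n$, describe the homogeneous part of degree $j$ of an element of $\mathcal R_{n,s}$ by its $h_j$ coefficients. Otherwise write it as $\sum_iu_{ij}(a_i\cdot x)^j$. Thus $\mathcal R_{n,s}$ lies in the image of a map $F:\mathbb R^\alpha\times\mathbb R^\beta\to\mathcal P_s^d$ that is linear in $u$ and has degree at most $s$ in $v$.

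Suppose that $m$ points are shattered. After the levels are slightly lowered, the polynomials $F(z)(\xi_i)-t_i$ take all $2^m$ strict sign patterns. Theorem 2.1 gives

$$2^m\le\binom{m+\nu}{\nu}2^\nu s^\beta\le(1-\theta)^{-m}(2/\theta)^\nu s^\beta,$$

which is (4).

For (5) we compare complex volumes, as is done for Veronese varieties in [17]. Let $\Gamma$ be a complex affine variety of pure dimension $\nu$. Its volume in a ball of radius $R$ centered on $\Gamma$ lies between $\pi^\nu R^{2\nu}/\nu!$ and $\deg\Gamma$ times this number [4].

Identify $\mathcal P_s^d\subset L_2(\mu)$ isometrically with $\mathbb R^N$. Let $F(z_1),\dots,F(z_K)$ have norms at most one and mutual distances greater than $\varepsilon$. Choose $\eta>0$ with $\eta|z_i|\le1$ for all $i$, and put $\Gamma=\{(\eta z,F(z)):z\in\mathbb C^\nu\}$. Then $0\in\Gamma$, and $\deg\Gamma\le2^\nu s^\beta$ by the same Bézout theorem. The balls of radius $\varepsilon/2$ about the points $(\eta z_i,F(z_i))$ are disjoint and lie in the ball of radius $2$ about zero. Hence $K\le2^\nu s^\beta(4/\varepsilon)^{2\nu}$, and (5) follows. □

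## 3 Shattering by localized ridge polynomials

We shall use the elementary inequalities

$$N_k\le d^k\quad(k\ge2,\ d\ge4),\qquad N_k\ge d^{\,k/(2\log k)}\quad(2\le k\le d).\tag{6}$$

The first follows from $N_k=\prod_{i\le k}(1+d/i)$. The second follows from $N_k\ge(1+d/k)^k$ and $\log d\le(1+\log k)\log(1+d/k)$.

**Theorem 3.1** *If $s$ exceeds an absolute constant, $s\le d$ and $n\le N^{1-1/\log s}$, then*

$$\dim_{VC}\mathcal R_{n,s}\ge nd(\log s-7\log\log s).$$

For a square matrix $(A_{ij})$, let $\|(A_{ij})\|_{\rm off}$ be its Euclidean operator norm after the diagonal is replaced by zeros. We first place many copies of a subspace in almost orthogonal position. The proof uses the trace exponential method of Ahlswede and Winter [1].

**Lemma 3.2** *Let a compact group act orthogonally and irreducibly on a Euclidean space $\mathcal H$ of dimension $M$. Let $W\subset\mathcal H$ be a subspace of dimension $R\ge1$, and suppose that*

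$$\delta:=\big(8nR^2(4+\ln(nR))/M\big)^{1/2}\le1 .$$

*Then there are group elements $U_1,\dots,U_n$ such that $\|(\langle w_i,w_j'\rangle)\|_{\rm off}\le\delta$ for all $w_i,w_i'\in U_iW$ of norm at most one.*

*Proof* Fix an isometry $E:\mathbb R^R\to W$, and put $\tau=2nR^2/M$. We choose the $U_j$ one at a time. Write

$$E_j=U_jE,\qquad S_j=[E_1,\dots,E_{j-1},0,\dots,0]:\mathbb R^{nR}\to\mathcal H,$$

$$X_j=S_j^TE_jE_j^TS_j,\qquad Y_j=X_1+\dots+X_j,\qquad Y_0=0.$$

We shall maintain the inequality

$$\operatorname{tr}e^{Y_j/\tau}\le nR(1+4/n)^j.\tag{7}$$

Let $L_j$ be the part of $S_{j+1}^TS_{j+1}$ strictly below the block diagonal. Then $L_j^TL_j=Y_j$. So (7) implies $\|L_j\|^2\le\tau(4+\ln(nR))=\delta^2/4$, and hence $\|S_{j+1}\|^2\le1+\delta\le2$.

Assume (7) for $j-1$, and draw $U_j$ from the Haar measure. By irreducibility, $\mathbb EE_jE_j^T=(R/M)I$. Thus $\mathbb EX_j\preceq(2R/M)I$ and $\mathbb E\operatorname{tr}X_j\le\tau/2$. The event $A=\{\operatorname{tr}X_j\le\tau\}$ has probability at least $1/2$. On this event $e^{X_j/\tau}\preceq I+2X_j/\tau$. Consequently

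$$\mathbb E(e^{X_j/\tau}\mid A)\preceq(1+4/n)I .$$

By the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices, some $U_j$ satisfies (7).

At the end $\|L_n+L_n^T\|\le\delta$. The matrix in the statement, with zero diagonal, is obtained by multiplying $L_n+L_n^T$ on both sides by contractions. □

The next lemma supplies the points that one summand will handle.

**Lemma 3.3** *Let $d\ge4$, $b\in\mathbb N$, $r=b2^b\le d$ and $0<\eta\le d^{-2}$. Let $K\subset S^{d-1}$ be the cap of angular radius $\eta d^2$ about the basis vector $e_d$. There are a set $X\subset K$ of $(d-3)b$ points and a polynomial $T\in\mathcal P^1_r$ with the following properties.*

1. *Every function $X\to\{-1,1\}$ has the form $x\mapsto T(a\cdot x)$ with $a\in K$.*
2. *The absolute values of the coefficients of $T$ sum to at most $\eta^{-3r}$.*

*Proof* Put $\rho=(1-\eta^2d^3)^{1/2}$. For $1\le j\le d-3$, $1\le q\le b$ and $\theta\in\{0,\dots,2^b-1\}^{d-3}$, define

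$$x_{j,q}=\eta e_j+\gamma_qe_{d-2}+(\rho+\eta^2q/\rho)e_d,\qquad a_\theta=\eta b\sum_{j=1}^{d-3}\theta_je_j+\gamma'_\theta e_{d-1}+\rho e_d .$$

The numbers $\gamma_q,\gamma'_\theta\ge0$ are chosen to make these unit vectors. This is possible because $1+2q+\eta^2q^2/\rho^2\le d^3$ and $r^2d\le d^3$. All the vectors have last coordinate at least $\rho$, so they lie in $K$. Moreover,

$$a_\theta\cdot x_{j,q}=\rho^2+\eta^2(b\theta_j+q).$$

The $r$ nodes $\rho^2+\eta^2(bt+q)$, where $t=0,\dots,2^b-1$ and $q=1,\dots,b$, lie in $[0,1]$ and are $\eta^2$-separated. Let $T$ be the interpolation polynomial that equals $1$ or $-1$ at such a node according to the $q$th binary digit of $t$. This gives the first property for $X=\{x_{j,q}\}$. By Lagrange's formula, the coefficient sum is at most $r(2/\eta^2)^{r-1}\le\eta^{-3r}$. □

*Proof of Theorem 3.1* Set

$$g=\frac{s}{2\log^2s},\qquad\kappa=\lfloor g/4\rfloor,\qquad\eta=d^{-13s/g},$$

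$$b=\lfloor\log s-6\log\log s\rfloor,\qquad r=b2^b\le\frac{s}{\log^5s},\qquad k=s-r .$$

By (6), $n\le Nd^{-g}\le d^s$. Take $K,X,T$ from Lemma 3.3.

Let $\mathcal H$ be the space of spherical harmonics of degree $k$ on $S^{d-1}$. The group $O(d)$ acts irreducibly on it, and

$$M=\dim\mathcal H\ge\binom{k+d-2}{k}\ge d^{-r}\binom{s+d-2}{s}\ge d^{-r-1}N .$$

The addition theorem [5] provides an equivariant homogeneous polynomial map $\Psi:\mathbb R^d\to\mathcal H$ of degree $k$ and a polynomial $Z\in\mathcal P^1_k$ such that

$$\langle\Psi(a),\Psi(x)\rangle=Z(a\cdot x)\quad(a,x\in S^{d-1}),\qquad Z(1)=1 .$$

Let $W$ be spanned by the partial derivatives of $\Psi$ at $e_d$ of order less than $\kappa$. Then $R=\dim W\le d^\kappa$.

On a great circle through $e_d$, the map $\Psi$ is a trigonometric polynomial of degree $k$ whose values have norm one. By Bernstein's inequality, its $j$th derivative has norm at most $k^j$. Taylor's formula therefore gives, for $a,x\in K$,

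$$\operatorname{dist}(\Psi(a),W)\le(\eta d^3)^\kappa\le d^{-2s},\qquad Z(a\cdot x)\ge1-2\eta d^3\ge\tfrac12.\tag{8}$$

For large $s$, the number $\delta$ in Lemma 3.2 satisfies $\delta^2\le d^{-g+2\kappa+r+3}\le d^{-g/4}$. Let $U_1,\dots,U_n\in O(d)$ be given by that lemma. Take arbitrary $a_i,x_i\in U_iK$, and replace $\Psi(a_i)$ and $\Psi(x_i)$ by their orthogonal projections onto $U_iW$. By (8),

$$\|(Z(a_i\cdot x_j))\|_{\rm off}\le d^{-g/8}+2nd^{-2s}\le2d^{-g/8}.$$

Since $a_i$ and $x_j$ are unit vectors, entrywise multiplication by $(a_i\cdot x_j)$ does not increase the operator norm. To see this, expand the inner products in coordinates and apply the Cauchy–Schwarz inequality. Hence the polynomial $Q=ZT\in\mathcal P_s^1$ satisfies

$$\|(Q(a_i\cdot x_j))\|_{\rm off}\le2\eta^{-3r}d^{-g/8}\le2d^{\,78s/\log^3s-g/8}\le\tfrac14.\tag{9}$$

Now prescribe signs $\sigma_j(x)$ for $x\in U_jX$, $1\le j\le n$. By Lemma 3.3 and (8), there are $a_j\in U_jK$ with $\sigma_j(x)Q(a_j\cdot x)\ge1/2$ on $U_jX$. It remains to choose the amplitudes of the summands. For $u\in\mathbb R^n$ put

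$$I_j(u)=\max_{x\in U_jX}\Big|\sum_{i\ne j}u_iQ(a_i\cdot x)\Big|,\qquad I=(I_1,\dots,I_n).$$

Applying (9) to points where the maxima are attained gives $|I(u)|\le|u|/4$. Each $I_j$ is a seminorm, so $u\mapsto(1,\dots,1)+2I(u)$ is a contraction of $\mathbb R^n$. Its fixed point $u$ has positive coordinates, and

$$\sigma_j(x)\sum_{i=1}^nu_iQ(a_i\cdot x)\ge\frac{u_j}2-I_j(u)=\frac12\qquad(x\in U_jX).$$

All prescriptions of signs are thus realized. In particular, the sets $U_jX$ are disjoint. Their union is shattered and has $n(d-3)b\ge nd(\log s-7\log\log s)$ points. □

## 4 The entropy of random ridge sums

In this section $s_0$ is a sufficiently large absolute constant, $k$ is an integer, and

$$s_0\le s\le d^3,\qquad s^{1/4}\le k\le s,\qquad\lambda=\frac{d\ln s}{40},\qquad\gamma=10^{-4}.\tag{10}$$

Thus $d$ and $k$ are also large, and $1\le\lambda\le d^2$.

**Theorem 4.1** *Assume (10), and let $n\le\gamma N_k/\lambda$. Then $H_{1/2}(G_{n,s})\ge cn\lambda$. If also $n\ge36N_k/\lambda^2$, then $\dim_{VC}\mathcal R_{n,s}\ge cn\lambda$.*

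We need two lemmas. The first is a form of the usual converse argument of rate-distortion theory.

**Lemma 4.2** *Let $\varphi,\varphi_1,\dots,\varphi_n$ be independent, identically distributed, bounded random vectors in a real Hilbert space, and put $S=\sum_i\varphi_i$. Let $y$ be a measurable function of $\varphi_1,\dots,\varphi_n$ that takes at most $M$ values, all of norm at most one. Then*

$$\ln M\ge\lambda\,(\mathbb E\langle S,y\rangle)^2-n\ln\mathbb Ee^{\lambda\langle\varphi,S\rangle}.$$

*Proof* Put $\widehat S=\mathbb E(S\mid y)$ and $G(w)=\mathbb Ee^{\lambda\langle\varphi,w\rangle}$. Consider a value of $y$ of probability $p>0$, and let $w$ be the corresponding value of $\widehat S$. By Jensen's inequality,

$$G(w)^n=\mathbb Ee^{\lambda\langle S,w\rangle}\ge p\,e^{\lambda\|w\|^2}.$$

Taking logarithms and averaging, we obtain

$$\ln M\ge\sum p\ln\frac1p\ge\lambda\mathbb E\|\widehat S\|^2-n\,\mathbb E\ln G(\widehat S).$$

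Since $G$ is convex, $\mathbb E\ln G(\widehat S)\le\ln\mathbb EG(\widehat S)\le\ln\mathbb EG(S)$. Finally, $(\mathbb E\langle S,y\rangle)^2=(\mathbb E\langle\widehat S,y\rangle)^2\le\mathbb E\|\widehat S\|^2$. □

Let $P_j=C_j^{d/2}/C_j^{d/2}(1)$ be the normalized Gegenbauer polynomials, and put $D_j=N_j+N_{j-1}$. We use the following standard identities of ridge approximation on the ball [5, 14]. For $a,a'\in S^{d-1}$, and with $da$ the uniform probability measure on the sphere,

$$\int P_j(a\cdot x)P_l(a'\cdot x)\,d\mu(x)=\frac{\delta_{jl}}{D_j}P_j(a\cdot a'),\qquad\int P_j(a\cdot a')^2\,da=\frac1{h_j}.\tag{11}$$

The first is the reproducing formula on $S^{d+1}$, whose uniform measure projects onto $\mu$. The second holds because $C_j^{d/2}(a\cdot a')$ is the reproducing kernel of the homogeneous polynomials of degree $j$ on $S^{d-1}$, and $C_j^{d/2}(1)=h_j$.

Let $J$ be the set of integers in $[k-k/d,\,k]$. Then $|J|\ge(k+d)/(2d)$, and $h_k/h_j\le(1+d/k)^{k/d}\le e$ for $j\in J$. Since $N_k=h_k(k+d)/d$, it follows that

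$$|J|^{-2}\sum_{j\in J}h_j^{-1}\le2e/N_k.\tag{12}$$

**Lemma 4.3** *Put $P^*(t)=\max_{j\in J}|P_j(t)|$ and $E=\{t\in(-1,1):P^*(t)>1/\lambda\}$. Under the assumptions (10),*

$$\sqrt d\int_Ee^{\lambda P^*(t)}(1-t^2)^{(d-3)/2}\,dt\le\frac1{\lambda^2N_k}.\tag{13}$$

*Proof* Let $w$ be the probability density on $[-1,1]$ proportional to $(1-\xi^2)^{(d-2)/2}$. Laplace's formula [16, Section 4.10] states that

$$P_j(t)=\int_{-1}^1\big(t+i\xi\sqrt{1-t^2}\big)^jw(\xi)\,d\xi.\tag{14}$$

In particular, $|P_j|\le1$ on $[-1,1]$.

*Case 1: $k\le d^{3/4}$.* Here $J=\{k\}$. The moment of $w$ of order $2q$ equals $\prod_{l=0}^{q-1}\frac{2l+1}{d+1+2l}$. Taking $2q\in\{k,k+1\}$, we get $(\int|\xi|^kw)^{2/k}\le k/d$. By (14) and Minkowski's inequality,

$$|P_k(t)|\le u^{k/2},\qquad u=t^2+(1-t^2)k/d .$$

Let $t\in E$. Then $u\ge d^{-4/k}\ge2d^{-1/10}$, so $t^2\ge d^{-1/10}$ and $u\le2t^2$. We claim that

$$\lambda|P_k(t)|\le\frac d5\ln\frac1{1-t^2}.\tag{15}$$

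A comparison of this kind, with $t^k$ in place of $P_k$, is familiar from the second moment method for Gaussian tensors [12].

If $1-t^2\le k^{-1/2}$, the right side of (15) is at least $(d\ln k)/10\ge\lambda$, and the claim holds. Otherwise $u\le1-1/(2\sqrt k)$. Since $\ln s\le4\ln k$, we then have

$$|P_k(t)|\le2t^2e^{-(k-2)/(4\sqrt k)}\le t^2/\ln s,$$

and (15) follows again.

On $E$, the integrand in (13) is therefore at most $(1-t^2)^{d/4}\le\exp(-d^{9/10}/4)$. By (6), $\lambda^2N_k\le d^4\exp(d^{3/4}\ln d)$. This proves (13) for large $d$.

*Case 2: $k>d^{3/4}$.* For fixed $q$ and large $d$, we have $\|w^{(q)}\|_{L_1}\le C_qd^{q/2}$. Indeed, $|w^{(q)}|$ is bounded by $C_q$ times the sum of the terms

$$d^{\,l+1/2}|\xi|^{2l-q}(1-\xi^2)^{(d-2)/2-l},\qquad q/2\le l\le q,$$

and each term has integral at most $C_qd^{q/2}$. Integrate (14) by parts $30$ times. The boundary terms vanish, and we obtain

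$$|P_j(t)|\le C\Big(\frac{\sqrt d}{j\sqrt{1-t^2}}\Big)^{30}.$$

If $j\in J$ and $\sqrt{1-t^2}\ge d^{3/5}/k$, the right side is at most $Cd^{-3}\le1/\lambda$. Hence $\sqrt{1-t^2}<d^{3/5}/k$ on $E$.

We also have $N_k\le(e(k+d)/d)^d$, $(k+d)/k\le2d^{1/4}$ and $e^\lambda\le d^{3d/40}$. So the left side of (13), multiplied by $\lambda^2N_k$, is at most

$$2d^{9/2}k^3\,d^{3d/40}\big(2e\,d^{-3/20}\big)^d .$$

Since $k\le d^3$, this is less than one for large $d$. □

*Proof of Theorem 4.1* Let $a$ be uniform on $S^{d-1}$, and let $\sigma_j$ be uniform random signs, all independent. Define the random ridge polynomial

$$\varphi(x)=|J|^{-1/2}\sum_{j\in J}\sigma_j\sqrt{D_j}\,P_j(a\cdot x).$$

By (11), it has norm one in $L_2(\mu)$. For an independent copy $\varphi'$,

$$\rho:=\langle\varphi,\varphi'\rangle=|J|^{-1}\sum_{j\in J}\sigma_j\sigma_j'P_j(a\cdot a').$$

The conditional law of $\rho$ given $\varphi$ is symmetric and does not depend on $\varphi$. Moreover $|\rho|\le P^*(a\cdot a')$, and $\mathbb E\rho^2\le2e/N_k$ by (11) and (12).

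The density of $a\cdot a'$ is at most $\sqrt d(1-t^2)^{(d-3)/2}$. Using (13) and the inequality $\cosh t\le1+t^2$ for $|t|\le1$, we get

$$\mathbb Ee^{\lambda\rho}=\mathbb E\cosh\lambda\rho\le1+7\lambda^2/N_k .$$

Let $\varphi_1,\dots,\varphi_n$ be independent copies of $\varphi$, and put $S=\sum_i\varphi_i$ and $f=S/\sqrt n\in\mathcal R_{n,s}$. Conditioning on $\varphi$ gives $\ln\mathbb Ee^{\lambda\langle\varphi,S\rangle}\le7n\lambda^2/N_k\le7\gamma\lambda$. Thus, for $y$ and $M$ as in Lemma 4.2,

$$\mathbb E\langle f,y\rangle\ge\frac1{12}\quad\Longrightarrow\quad\ln M\ge n\lambda\Big(\frac1{144}-7\gamma\Big)\ge\frac{n\lambda}{200}.\tag{16}$$

We first estimate the entropy. By symmetry, $\mathbb E\|f\|^2=1$ and $\mathbb E\|f\|^4\le1+2\mathbb E\rho^2\le3$. Hölder's inequality gives $\mathbb E\|f\|\ge3^{-1/2}$. Take a cover of $G_{n,s}$ by $M$ balls of radius $1/2$. By projecting the centers onto the unit ball, we may assume that their norms are at most one. Let $y$ be a center nearest to $f/\|f\|$, or any center if $f=0$. Then $\langle f,y\rangle\ge\|f\|/2$, and (16) proves the first assertion.

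For the second assertion we show that the sign of $f$ already correlates with $f$. The density of $a\cdot x$ under $\mu$ is also at most $\sqrt d(1-t^2)^{(d-3)/2}$. So (11), (13) and $D_j\le2N_k$ yield

$$D_j^2\int P_j(a\cdot x)^4\,d\mu\le\frac{D_j}{\lambda^2}+\frac{D_j^2}{\lambda^2N_k}\le\frac{6N_k}{\lambda^2}\qquad(j\in J).$$

Averaging over the signs, we find $\mathbb E\int\varphi^4d\mu\le18N_k/\lambda^2\le n/2$.

Put $\omega(x)=\mathbb E\varphi(x)^2=\mathbb Ef(x)^2$, so that $\omega\,d\mu$ is a probability measure. Define

$$A_q=\int_{\{\omega\ge1/2\}}\omega^{1-q/2}\,\mathbb E|f|^q\,d\mu .$$

Then $A_2\ge1/2$. Since $\mathbb Ef(x)^4\le3\omega(x)^2+\mathbb E\varphi(x)^4/n$, we also have $A_4\le4$. By Hölder's inequality,

$$\mathbb E\langle f,\sqrt\omega\operatorname{sgn}f\rangle\ge A_1\ge A_2^{3/2}A_4^{-1/2}>\tfrac16,$$

where $\operatorname{sgn}0=1$.

Let $V=\dim_{VC}\mathcal R_{n,s}\ge1$. By Haussler's theorem [7], a class of sets of VC dimension $V$ has, under any probability measure, a $\delta$-net of at most $e(V+1)(2e/\delta)^V$ sets for the symmetric difference metric. Hence the signs of the elements of $\mathcal R_{n,s}$ have a $1/12$-net in $L_2(\omega\,d\mu)$ consisting of at most $e^{CV}$ functions with values $\pm1$.

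Let $\chi$ be an element of this net nearest to $\operatorname{sgn}f$, and put $y=\sqrt\omega\,\chi$. Then $\|y\|=1$ and

$$\mathbb E\langle f,y\rangle\ge\tfrac16-\tfrac1{12}\mathbb E\|f\|\ge\tfrac1{12}.$$

Now (16) gives $CV\ge n\lambda/200$. □

## 5 Proof of the main theorems

*Proof of Theorem 1.1* The upper bound follows from (4) with $\theta=1/4$ and from $\dim_p\mathcal P_s^d=N$.

Put $V=\dim_{VC}\mathcal R_{n,s}$. A linear space of functions shatters as many points as its dimension. The $j$th powers of linear forms span the homogeneous polynomials of degree $j$. For generic $a_1,\dots,a_n$, the functions $(a_i\cdot x)^j$, $0\le j\le s$, therefore span a subspace of $\mathcal R_{n,s}$ of dimension $\alpha$. Thus $V\ge\alpha$, and it remains to prove

$$V\ge c\min\{N,\ nd\log(s+1)\}.\tag{17}$$

*Case 1: $s\ge d^3$.* Since $\min\{n,h_j\}\ge h_j\min\{1,n/h_s\}$, we have $\alpha\ge\min\{N,ns/d\}$. Also $s/d\ge ds^{1/3}\ge cd\log(s+1)$. This gives (17).

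*Case 2: $s<s_0$ and $d\ge2$.* If $n\le s$, the affine functions already give (17). Let $n>s$. Split $x=(x',x'')$ into $d'=\lceil d/2\rceil$ and $d''=\lfloor d/2\rfloor$ variables. Choose linearly independent powers $(w_i\cdot x')^{s-1}$, $1\le i\le n'$, where

$$n'=\min\Big\{\Big\lfloor\frac n{s+1}\Big\rfloor,\ \binom{s+d'-2}{s-1}\Big\}.$$

The sums $\sum_i(w_i\cdot x')^{s-1}(a_i\cdot x'')$, with arbitrary $a_i\in\mathbb R^{d''}$, form a linear space of dimension $n'd''$. A binary form of degree $s$ is a linear combination of $s+1$ powers of linear forms, so this space lies in $\mathcal R_{n,s}$. Because $s<s_0$, its dimension is at least $c\min\{N,nd\log(s+1)\}$.

*Case 3: $s_0\le s<d^3$.* Take $\lambda$ and $\gamma$ from (10). Since $N\ge N_3\ge\lambda/\gamma$ and $V$ is nondecreasing in $n$, it suffices to prove $V\ge cn\lambda$ for $n\le\gamma N/\lambda$. Put $k_0=\lceil s^{1/4}\rceil$, and let $k\ge k_0$ be the least integer with $n\le\gamma N_k/\lambda$. Then $k\le s$.

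If $k>k_0$, then for large $s_0$

$$n>\frac{\gamma N_{k-1}}\lambda\ge\frac{\gamma N_k}{d\lambda}\ge\frac{36N_k}{\lambda^2},$$

and Theorem 4.1 applies.

If $k=k_0$, put $s'=\min\{s,d\}\ge s^{1/3}$. By (6), $n\le N_{k_0}\le d^{k_0}\le N_{s'}^{1/2}$ for large $s_0$. Theorem 3.1, applied to $\mathcal R_{n,s'}\subset\mathcal R_{n,s}$, gives $V\ge\frac12nd\log s'\ge cn\lambda$. This completes the proof of (17). □

*Proof of Theorem 1.2* For large $s$ the lower bound is Theorem 3.1. For bounded $s\ge4$ it holds once $C$ is large enough. Since $s\le d$, we have $\nu\le3nd$ in (4). The choice $\theta=1/(2\log s)$ gives

$$\dim_p\mathcal R_{n,s}\le\Big(1+\frac C{\log s}\Big)\,nd\,\big(\log s+3\log(4\log s)\big),$$

which implies the upper bound. □

*Proof of Theorem 1.3* The upper bound follows from (5) and the volume estimate $H_\varepsilon(G_{n,s})\le N\log(3/\varepsilon)$.

For the lower bound we may take $\varepsilon=1/2$. If $L\subset\mathcal R_{n,s}$ is a linear space, then projecting onto $L$ and comparing volumes gives $H_{1/2}(G_{n,s})\ge\dim L$. This yields the bound $\alpha$, and it yields the analogue of (17) in Cases 1 and 2 above. In Case 3, apply the first assertion of Theorem 4.1 with $k=s$ and with $\min\{n,\lfloor\gamma N/\lambda\rfloor\}$ summands. □
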